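# Exact Traceability from a Single Reference Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dwork, Smith, Steinke, Ullman, and Vadhan (*FOCS* 2015) showed that $\alpha$-accurate one-way marginals of $n$ individuals on $d=O(n^2\log(1/\delta))$ attributes let an attacker with one reference sample identify at least one member of the dataset, provided the attribute frequencies come from a smooth prior.

We give a stronger attack that uses the same information, and we prove that it is exactly optimal. For every prior with i.i.d. coordinates, smooth or not, and for large enough $d$, it traces as many individuals as any sound attack can guarantee. For the uniform prior and small $\alpha$, this number is $(1\pm\varepsilon)\,n/(1+2\alpha^2n/\pi)$, which is about $\pi/(2\alpha^2)$ in large datasets. Dimension $O_\varepsilon(n^2\log(1/\delta))$ still suffices. With $m$ reference samples the answer becomes $\Theta(\min\{n,m/\alpha^2\})$. For the uniform prior, the upper bounds come from accurate mechanisms under which every other member is exactly indistinguishable from a non-member, in every dimension.

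**Contents:** 1 Introduction · 2 Tracing with a Single Reference Sample · 3 Limits of Tracing · 4 Extensions · References · A Concentration Bounds

## 1 Introduction

How many members of a dataset must an accurate summary expose to an attacker who knows almost nothing about the population? We answer this question for one-way marginals.

The motivating example is a genome-wide association study, where allele frequencies are published for a group of people who share a diagnosis. Homer *et al.* [HSR+08] found that these frequencies reveal whether a given person is in the group, and Sankararaman *et al.* [SOJH09] quantified the effect for exact statistics. Fingerprinting codes [BS98, Tar08] give attacks on distorted statistics, for an attacker who knows the population [BUV14].

Dwork *et al.* [DSS+15] joined these two lines of work. Their main theorem needs only one reference sample and applies to every accurate mechanism. It guarantees one traced individual, under a global smoothness condition on the prior from which the population is drawn.

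We strengthen that theorem in three ways.

- We replace smoothness by a weaker condition, which is necessary as well as sufficient when the prior has identical marginals.
- We trace the optimal number of individuals, still with one reference sample.
- We determine, for the uniform prior, how this number grows with the reference pool.

### 1.1 Model and Assumptions

We use the model of [DSS+15].

**Distributional Assumption.** A vector $p$ is drawn from a product prior $\mathcal D=\rho_1\times\dots\times\rho_d$, where the $\rho_j$ are arbitrary probability measures on $[-1,1]$. The population $\mathcal P_p$ is the product distribution on $\{\pm1\}^d$ with mean $p$. The dataset $x$ has independent rows $x_1,\dots,x_n\sim\mathcal P_p$, with average $\bar x$. Superscripts index columns.

**Accuracy of the Mechanism.** A randomized mechanism maps $x$ to $q\in[-1,1]^d$. It may know $\mathcal D$, but it does not see $p$. It is *$\alpha$-accurate* if $\|q-\bar x\|_\infty\le\alpha$ always [DSS+15, Definition 4].

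**The Attacker.** The attacker sees a target $y$, the output $q$, and fresh reference samples $z_1,\dots,z_m\sim\mathcal P_p$. It answers IN or OUT. When $m=1$ we write $z=z_1$. It *traces* row $i$ if it answers IN on $y=x_i$.

The attacker is *$\delta$-sound* if, for all fixed $p$ and $q$, it answers IN on a fresh $y\sim\mathcal P_p$ with probability at most $\delta$. This is the guarantee of [DSS+15, Proposition 2].

A mechanism *hides row $i$ from $m$ references* if $(x_i,q,z_1,\dots,z_m)$ and $(y,q,z_1,\dots,z_m)$ have the same law, where $p\sim\mathcal D$ and $y$ is fresh. No attacker then has any advantage on row $i$, even one who knows the prior and the mechanism.

### 1.2 Our Results

Our results are governed by explicit numbers $\kappa_k\ge0$, the *margins* (Definition 7), which depend on $\mathcal D$, $\alpha$ and $n$. Roughly, $\kappa_k/n$ is the correlation with the remaining rows that a mechanism cannot cancel, even if it gives up on protecting $k$ rows. For $\mathcal D=\rho^d$ the margins do not depend on $d$.

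**Theorem 1 (Main).** *For every $d$ and $\delta\in(0,1)$ there is a $\delta$-sound attacker $\mathcal A_{\delta,d}$ with one reference sample such that the following holds for every product prior $\mathcal D$, every $\alpha>0$, and all $0\le k<n$.*

*(a) Suppose $\kappa_k>0$ and*
$$d\ \ge\ \frac{81\,n^2}{\kappa_k^2}\,\ln\frac{2en}{(n-k)\delta}.$$
*Then against every $\alpha$-accurate mechanism, $\mathcal A_{\delta,d}$ traces at least $k+1$ rows with probability at least $1-\delta$.*

*(b) Suppose $\mathcal D=\rho^d$ and $\kappa_k=0$. Then, however large $d$ is, there is an $\alpha$-accurate mechanism against which every $\delta$-sound attacker with one reference sample traces each row $i>k$ with probability at most $\delta$.*

*(c) Suppose each $\rho_j$ is $(\xi,n)$-strong in the sense of [DSS+15], and $\mathbb E_{\rho_j}[1-p^2]\ge\gamma+\alpha\xi$. Then $\kappa_k\ge\gamma-\alpha\sqrt{nk/(n-k)}$.*

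The hypothesis of (c) is that of [DSS+15, Proposition 12], the formal version of their main theorem. Their result is therefore the case $k=0$ of (a) and (c). Under the same hypothesis, Theorem 1 traces $\Omega(\min\{n,\gamma^2/\alpha^2\})$ rows, with only a constant factor more attributes.

**Exact Optimality.** For $\mathcal D=\rho^d$, let $k^*$ be the least $k$ with $\kappa_k=0$, or $n$ if there is none. For large $d$, our attack traces $k^*$ rows with probability $1-\delta$. Against the mechanism in (b), every $\delta$-sound attack traces more than $k^*$ rows with probability at most $n\delta$.

**The Sharp Count.** When $\alpha$ is small, smoothness near a single point is enough. The prior may have atoms or gaps elsewhere.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and $p_0\in(-1,1)$, and put*
$$k_0=\left(\frac1n+\frac{2\alpha^2}{\pi(1-p_0^2)}\right)^{-1}.$$

*(a) Suppose $\rho$ has a positive Lipschitz density on a neighborhood of $p_0$, and let $\mathcal D=\rho^d$. There are $\alpha_0,n_0,C>0$, depending only on $\rho,p_0,\varepsilon$, with the following property. If $\alpha\le\alpha_0$, $n\ge n_0$ and $d\ge Cn^2\ln(2/\delta)$, then against every $\alpha$-accurate mechanism $\mathcal A_{\delta,d}$ traces at least $(1-\varepsilon)k_0$ rows with probability at least $1-\delta$.*

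*(b) Let $\mathcal D$ be uniform on $[-1,1]^d$ and let $p_0=0$. For $\alpha\le\alpha_0(\varepsilon)$ and all $n,d$, some $\alpha$-accurate mechanism hides all but at most $(1+\varepsilon)k_0$ rows from one reference.*

**More Reference Samples.** Each further reference sample exposes about $1/\alpha^2$ further individuals. In the next two theorems, $c,C>0$ are absolute constants.

**Theorem 3.** *Let $\mathcal D$ be uniform on $[-1,1]^d$, $\alpha\le1/128$ and $m\ge1$.*

*(a) If $d\ge C(3/\alpha)^{2(m-1)}n^2\ln(2n/\delta)$, there is a $\delta$-sound attacker with $m$ references that, against every $\alpha$-accurate mechanism, traces at least $c\min\{n,m/\alpha^2\}$ rows with probability at least $1-\delta$.*

*(b) For all $n,d$, some $\alpha$-accurate mechanism hides all but at most $Cm/\alpha^2$ rows from $m$ references.*

**Narrow Priors.** If the prior may depend on the parameters, one reference sample goes further.

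**Theorem 4.** *Let $n^{-1/2}\le\alpha\le1/128$, and suppose $\Lambda:=d/(\alpha^2n^2\ln(2/\delta))\ge C$. There is a symmetric Beta prior $\rho$ such that, for $\mathcal D=\rho^d$ and every $\alpha$-accurate mechanism, $\mathcal A_{\delta,d}$ traces at least $c\min\{n,\alpha^{-2}\ln\Lambda\}$ rows with probability at least $1-\delta$.*

**Scope.** Our optimality claims concern the number of traced individuals. We do not claim that the dependence of $d$ on $\kappa_k$ or on $m$ is the best possible. The hiding mechanisms depend on the prior and leave some rows unprotected, so they are not proposals for private data release.

### 1.3 Description of the Attack

Let $\operatorname{sgn}(v)=1$ for $v>0$, and $-1$ otherwise. The attack rounds $q$ at every possible threshold and keeps the best score, as in a Kolmogorov–Smirnov test. It runs in time $O(d\log d)$ and needs no knowledge of $n$, $\alpha$, the prior, or the mechanism.

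> $\mathcal A_{\delta,d}(y,q,z)$
>
> 1. For $t\in\mathbb R$, let $S_t=\sum_{j\in[d]}(y^j-z^j)\operatorname{sgn}(q^j-t)$.
> 2. Answer IN if $\max_tS_t>\tau:=4\sqrt{d\ln(2/\delta)}$, and OUT otherwise.

*Figure 1: The threshold attack.*

### 1.4 Comparison with Previous Work

- The attack of [DSS+15] uses the score $\langle y-z,q\rangle=\frac12\int_{-1}^1S_t\,dt$. So ours answers IN whenever theirs does with parameter $\delta^2/4$, and it inherits their guarantees for $\ell_1$-accurate and for symmetric mechanisms. Their second attack traces $\Omega(1/\alpha^2)$ rows in the smaller dimension $O(\alpha^2n^2\log(1/\delta))$, but it uses $O(\alpha^{-2}\log n)$ references.
- Voitovych *et al.* [VHA+25] trace $\Omega(\alpha^{-2}\log d)$ rows in expectation when $\sqrt{\log d/n}\lesssim\alpha\lesssim d^{0.49}/(n\sqrt{\log(1/\delta)})$. Their tracer is chosen together with the population. Theorem 4 gives this count from one reference sample, and it extends to $\alpha\approx\sqrt d/(n\sqrt{\log(1/\delta)})$. They assume $\mathbb E\|q-p\|_\infty\le\alpha/2$. In their range this gives $\|q-\bar x\|_\infty=O(\alpha)$ with probability $3/4$, and Proposition 8 covers such mechanisms.
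- Haghifam, Smith, and Ullman [HSU25] bound the number of references needed for constant advantage against Gaussian noise addition on Gaussian data. With known covariance, their obstruction disappears once $d\gg n^2$. Their dimension-free obstruction uses an unknown covariance. Ours holds for independent attributes in every dimension, and it gives zero advantage.

**Techniques from Elsewhere.** Subtracting the reference sample, and the function $h$ below, come from [DSS+15]. Lemma 6 refines their correlation lemma by the usual pivotality argument. Concentrated Beta priors were used for tracing by Steinke and Ullman [SU17]. Collusion strategies that minimize the information available to a tracer are studied in [FP09]. The duality between moment matching and polynomials, used in Lemma 12, is standard in statistical lower bounds (see, e.g., [WY16]).

## 2 Tracing with a Single Reference Sample

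This section proves Theorem 1(a), Theorem 1(c) and Theorem 2(a).

### 2.1 Soundness Analysis

**Proposition 5 (Soundness).** *$\mathcal A_{\delta,d}$ is $\delta$-sound. It remains so if the $j$-th term of $S_t$ is multiplied by a fixed weight $\omega^j\in[-1,1]$.*

*Proof.* Fix $p$ and $q$, and sort the columns by decreasing $q^j$. The variables $X_j=\omega^j(y^j-z^j)$ are independent and centered, and $\mathbb Ee^{\lambda X_j}\le e^{\lambda^2}$ by Hoeffding's lemma. Each $S_t$ is a prefix sum of the $X_j$ minus the complementary suffix sum. So IN requires a prefix sum above $\tau/2$ or a suffix sum below $-\tau/2$. By Doob's maximal inequality, each of these events has probability at most $e^{-\tau^2/(16d)}=\delta/2$. □

### 2.2 Correlation Analysis

We consider one column and drop its superscript. Let $p\sim\rho$ and $\theta=(1+p)/2$. Given $p$, let $x_1,\dots,x_n$ be independent signs with mean $p$. The *count* $N$ is the number of ones, so $\bar x=2N/n-1$. We write $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$, $X^\pm=\max\{\pm X,0\}$ and $\sigma(t)=\sqrt{1-t^2}$.

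Fix $0\le k<n$. Let $b=n-k$ and $B=\{k+1,\dots,n\}$, and let $\bar x_B$ be the average over $B$. Put
$$\hat p=\mathbb E[p\mid x],\qquad Y=n(\bar x_B-\bar x),\qquad D=n(\bar x_B-\hat p).$$
Later sections need a weighted version of $D$. For a bounded function $u$, let
$$D_u=n\,\mathbb E[(\bar x_B-p)u(p)\mid x],\qquad h_u(s)=\frac{2s(n+1-s)}{n+1}\,\mathbb E\left[u(p)\binom{n+1}{s}\theta^s(1-\theta)^{n+1-s}\right].$$
We omit the subscript when $u\equiv1$. Note that $h\ge0$ and $h_u(0)=h_u(n+1)=0$. The prior is *$(\xi,n)$-strong* [DSS+15, Definition 5] if $\sum_{s=0}^n|h(s)-h(s+1)|\le\xi$.

The variables $\bar x,\hat p,Y,D_u$ depend only on the *type* $(x_1,\dots,x_k,N)$ of the column. For $1\le s\le n$, let $Q_s$ be the law on $\{\pm1\}^k$ of $k$ draws without replacement from $n-1$ signs of which $s-1$ are ones. Put $Q_0=Q_{n+1}=0$.

**Lemma 6.** *For $0\le s\le n$,*
$$\mathbb E[D_u;N\ge s]=h_u(s)\qquad\text{and}\qquad\mathbb E[|D_u|;N=s]=\|h_u(s)Q_s-h_u(s+1)Q_{s+1}\|_1.$$
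*In particular, $\mathbb ED_u=0$.*

*Proof.* Fix $\zeta\in\{\pm1\}^k$ and $0\le s\le n+1$. Let $A=\{N\ge s,\ (x_1,\dots,x_k)=\zeta\}$. This event is symmetric in the rows of $B$, so $\mathbb E[D_u;A]=n\,\mathbb E[(x_n-p)u(p);A]$.

Condition on $p,x_1,\dots,x_{n-1}$. The mean of $(x_n-p)\mathbf 1\{N\ge s\}$ is $2\theta(1-\theta)$ if exactly $s-1$ of these signs are ones, and is zero otherwise. Since $n\binom{n-1}{s-1}=\frac{s(n+1-s)}{n+1}\binom{n+1}s$, we obtain
$$\mathbb E[D_u;A]=h_u(s)Q_s(\zeta).$$
Summing over $\zeta$ gives the first claim. For the second, subtract the identities for $s$ and $s+1$, and use that $D_u$ is constant on each type. □

For an interval $I$, let $\chi_I$ be $1$, $0$ or $-1$ according as $\bar x$ lies above, in, or below $I$. Say that $I$ has *ends* $(a,a')$ if $\bar x$ is below $I$ exactly for the counts $0,\dots,a-1$, and above $I$ exactly for the counts $a',\dots,n$. By Lemma 6,
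$$\mathbb E[D_u\chi_I]=h_u(a)+h_u(a'),\qquad \mathbb E[D_u;\bar x\in I]=h_u(a)-h_u(a').\tag{1}$$
Consequently,
$$\mathbb E[D_u\chi_I]\le\mathbb E[|D_u|;\bar x\in I]\qquad\text{if }a=0\text{ or }a'=n+1.\tag{2}$$

**Definition 7 (Margin).** *Let $I_t=(t-\alpha,t+\alpha]$, and define*
$$\kappa_k^u(\rho,t)=\mathbb E[D_u\chi_{I_t}]-\mathbb E[|D_u|;\bar x\in I_t].$$
*We omit $u$ when $u\equiv1$. The $k$-th margin of $\mathcal D$ is $\kappa_k=\max_{t\in\mathbb R}\frac1d\sum_j\kappa_k(\rho_j,t)$.*

The maximum is over finitely many values. It is nonnegative because large $t$ gives zero.

### 2.3 Completeness Analysis

Each $q^j$ may depend on the whole dataset. We remove this dependence by bounding each column's contribution by its worst case over all accurate answers.

**Proposition 8 (Completeness).** *Let $\kappa_k$ and $d$ be as in Theorem 1(a). For every mechanism,*
$$\mathbb P\big[\,\|q-\bar x\|_\infty\le\alpha\text{ and }\mathcal A_{\delta,d}\text{ traces at most }k\text{ rows}\,\big]\le\delta.$$

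*Proof.* Let $t$ attain the margin. Put $\beta^j=\operatorname{sgn}(q^j-t)$ and $L=\ln\frac{2en}{b\delta}$. In this proof $B$ ranges over all sets of $b$ rows. The average of $S_t$ over the targets $x_i$ with $i\in B$ equals
$$\sum_j(\bar x^j_B-\hat p^j)\beta^j+\sum_j(\hat p^j-z^j)\beta^j.\tag{3}$$

If $q$ is accurate and $\bar x^j\notin I_t$, then $\beta^j=\chi^j_{I_t}$. So for accurate $q$, the $j$-th term of the first sum is at least
$$W_B^j=(\bar x_B^j-\hat p^j)\chi^j_{I_t}-|\bar x_B^j-\hat p^j|\,\mathbf 1\{\bar x^j\in I_t\}.$$
These variables are independent across $j$. By exchangeability of the rows, their means sum to $d\kappa_k/n$. Lemma 14 and a Chernoff bound give
$$\mathbb P\Big[\sum_jW_B^j<d\kappa_k/n-\sqrt{8dL}\Big]\le e^{-bL}.$$
There are at most $(en/b)^b$ sets $B$, so the total failure probability is at most $(\delta/2)^b\le\delta/2$.

Given $x$ and $q$, the $z^j$ are independent signs with means $\hat p^j$, because the prior is a product and the mechanism sees only $x$. By Hoeffding's inequality, the second sum in (3) is at least $-\sqrt{2dL}$, except with probability $e^{-L}\le\delta/2$.

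Outside these failure events, and for accurate $q$, the quantity (3) is at least $(9-\sqrt8-\sqrt2)\sqrt{dL}>\tau$ for every $B$. So every set of $n-k$ rows contains a traced row, and at least $k+1$ rows are traced. □

### 2.4 Interpreting the Margin

For $k=0$, Lemma 6 and (1) give
$$\kappa_0(\rho,t)=h(a)+h(a')-\sum_{a\le s<a'}|h(s)-h(s+1)|.$$
So a positive margin constrains the variation of $h$ on one window only. Averaging over windows recovers the global condition of [DSS+15] and proves Theorem 1(c).

**Proposition 9.** *If $\rho$ is $(\xi,n)$-strong, then*
$$\frac12\int_{-1}^1\kappa_k(\rho,t)\,dt\ \ge\ \mathbb E[1-p^2]-\alpha\xi-\alpha\sqrt{nk/b}.$$

*Proof.* Let $F(t)=\mathbb E[D;\bar x>t]$. Then $\mathbb E[D\chi_{I_t}]=F(t-\alpha)+F(t+\alpha)$, and
$$\int_{\mathbb R}F=\mathbb E[D\bar x]=n\,\mathbb E[(\bar x_B-p)\bar x]=\mathbb E[1-p^2].$$
Hence $\int_{\mathbb R}\kappa_k(\rho,t)\,dt=2\,\mathbb E[1-p^2]-2\alpha\,\mathbb E|D|$. By (2), the integrand is nonpositive for $|t|>1$.

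It remains to bound $\mathbb E|D|$. We have $D=Y+\mathbb E[D\mid N]$. Lemma 6 gives $\mathbb E\,|\mathbb E[D\mid N]|\le\xi$. Finally, $\mathbb EY^2=n^2(\frac1b-\frac1n)\,\mathbb E[1-p^2]\le nk/b$. □

**Proposition 10.** *In the setting of Theorem 2(a), let $f$ be the density near $p_0$, let $\sigma_0=\sigma(p_0)$, and let $k=\lfloor(1-\varepsilon)k_0\rfloor$. For all small $\alpha$ and large $n$, $\kappa_k(\rho,p_0)\ge\varepsilon\sigma_0^2f(p_0)/2$.*

*Proof.* Here $o(1)$ tends to zero with $\alpha+1/n$. Constants may depend on $\rho,p_0,\varepsilon$. Let $I=I_{p_0}$. We consider only counts between its ends.

Extend $f$ to a Lipschitz function on $[-1,1]$. Let $V_1\le\dots\le V_{n+1}$ be the order statistics of $n+1$ uniform points in $[-1,1]$. Values of $p$ outside the neighborhood produce our counts with probability $e^{-\Omega(n)}$. Therefore
$$\mathbb P[N=s]=\frac2{n+1}\,\mathbb Ef(V_{s+1})\pm e^{-\Omega(n)}=\frac{2f(p_0)+o(1)}n.$$
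Since $\mathbb E[V_{s+2}-V_{s+1}]=2/(n+2)$, consecutive probabilities differ by $O(n^{-2})$. The same estimates for $n+1$ samples give
$$h(s)=\sigma_0^2f(p_0)+o(1),\qquad|h(s+1)-h(s)|=O(1/n).$$
The window contains at most $\alpha n+1$ counts. Using (1) and $D=Y+\mathbb E[D\mid N]$, we get
$$\kappa_k(\rho,p_0)\ge2\sigma_0^2f(p_0)-\mathbb E[|Y|;\bar x\in I]-o(1).$$

Let $K=\frac{n^2k}{b(n-1)}$. The choice of $k$ gives $b\ge\varepsilon n$, $K=O(n)$, and $\alpha\sqrt{2K/\pi}\le\sigma_0\sqrt{1-\varepsilon}+o(1)$. By Lemma 15,
$$\mathbb E[|Y|;\bar x\in I]\le(\alpha n+1)\,\frac{2f(p_0)+o(1)}n\left((\sigma_0+o(1))\sqrt{2K/\pi}+\frac2\varepsilon\right)\le2\sigma_0^2f(p_0)\sqrt{1-\varepsilon}+o(1).$$
The claim follows since $1-\sqrt{1-\varepsilon}\ge\varepsilon/2$. □

Theorem 2(a) follows from Propositions 8 and 10.

**The Uniform Prior.** We record some formulas for later use. Under the uniform prior, $N$ is uniform on $\{0,\dots,n\}$, and $\theta$ given $x$ is $\mathrm{Beta}(N+1,n-N+1)$. Hence
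$$\hat p=\frac{n\bar x}{n+2},\qquad D=Y+2\hat p,\qquad\operatorname{Var}[p\mid x]=\frac{1-\hat p^2}{n+3}.\tag{4}$$
Let $v_u(s)$ be the mean of $u(p)$ when $\theta\sim\mathrm{Beta}(s+1,n+2-s)$. Then
$$h_u(s)=\frac{2s(n+1-s)}{(n+1)(n+2)}\,v_u(s),\qquad v_{\theta^l}(s)=\frac{(s+1)\cdots(s+l)}{(n+3)\cdots(n+2+l)}.\tag{5}$$

## 3 Limits of Tracing

Every mechanism in this section treats the columns independently and looks only at their types.

### 3.1 When the Margin Vanishes

We pair types with $D>0$ against types with $D<0$ and give both the same answer. A vanishing margin is exactly what makes an accurate pairing possible.

**Lemma 11.** *Suppose $\kappa_k(\rho,t)\le0$ for all $t$. Define measures on types by $\mu^\pm(T)=\mathbb P[T]\,D^\pm(T)$. They have a coupling $\Pi$ supported on pairs $(T^+,T^-)$ with*
$$\bar x(T^-)\le\bar x(T^+)\le\bar x(T^-)+2\alpha.$$

*Proof.* The measures have equal mass because $\mathbb ED=0$. Let $G^\pm(t)=\mu^\pm\{\bar x>t\}$. By Lemma 6, $G^+(t)-G^-(t)$ is a value of $h$, so it is nonnegative. Expanding Definition 7 gives
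$$\kappa_k(\rho,t)=2G^+(t+\alpha)-2G^-(t-\alpha).$$
Thus $G^-(t)\le G^+(t)\le G^-(t-2\alpha)$ for all $t$. Order the types by $\bar x$ and match equal quantiles. □

*Proof of Theorem 1(b).* On a type $T$ with $\mathbb P[T]>0$ and $D(T)\ne0$, the mechanism draws a partner from $\Pi$ conditioned on $T$. It outputs the midpoint of the two values of $\bar x$. Call the pair $(T^+,T^-)$ the *label* of the column. On any other type it outputs $\bar x$, and the label is the type itself. This mechanism is $\alpha$-accurate, and its output is a function of the label.

Fix $i>k$. Given the type and the label, $x_i$ and $z$ are independent, with means $\bar x_B$ and $\hat p$. We claim that, given the label alone, they have equal means and nonnegative covariance. This is immediate when the label is a single type.

Now let the label be $(T^+,T^-)$. The joint probability of this label and the type $T^\pm$ is $\Pi(T^+,T^-)/|D(T^\pm)|$. So $D$ has conditional mean zero, and the two means agree. Next, $\hat p$ is nondecreasing in $N$, because the binomial family has monotone likelihood ratio. Therefore
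$$\bar x_B(T^+)>\hat p(T^+)\ge\hat p(T^-)>\bar x_B(T^-).$$
So $\bar x_B$ and $\hat p$ have nonnegative covariance given the label, which proves the claim.

Two signs with common mean $\mu$ and covariance $\lambda(1-\mu^2)$, where $\lambda\in[0,1]$, are distributed as two independent signs with a random common mean $p'$. To see this, let $p'$ be a random sign of mean $\mu$ with probability $\lambda$, and let $p'=\mu$ otherwise. Both means and the covariance then match, and these determine the law.

The columns are independent. So, given all the labels, $q$ is fixed and the law of $(x_i,z)$ is a mixture of laws $\mathcal P_{p'}\times\mathcal P_{p'}$. Under each of these, a $\delta$-sound attacker answers IN with probability at most $\delta$. □

### 3.2 Perfect Hiding

We now drop every assumption on the attacker. Partition $[-1,1]$ into intervals of equal length $\ell\le\alpha$, called *cells*.

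**Lemma 12.** *Let $\mathcal D=\rho^d$ and $\eta\in(0,1]$. Let $r$ be a function of the type with $|r-\bar x|\le\alpha-\ell/2$. Suppose that for every cell $I$, with midpoint $t$, and every polynomial $u$ of degree at most $m$,*
$$(1-\eta)\,\mathbb E[D_u\operatorname{sgn}(r-t)]+\eta\,\mathbb E[D_u\chi_I]\ \le\ \eta\,\mathbb E[|D_u|;\bar x\in I].\tag{6}$$
*Then some $\alpha$-accurate mechanism hides all rows $i>k$ from $m$ references.*

*Proof.* Fix a cell $I$. For each function $\psi$ from types to $[-1,1]$, put
$$\Psi=(1-\eta)\operatorname{sgn}(r-t)+\eta\big(\chi_I+\psi\,\mathbf 1\{\bar x\in I\}\big).$$
Consider the linear functionals $u\mapsto\mathbb E[D_u\Psi]$ on polynomials of degree at most $m$. As $\psi$ varies, they form a compact convex set. If this set missed zero, a separating hyperplane would give one $u$ on which all of them are positive. Taking $\psi=-\operatorname{sgn}(D_u)$ would then contradict (6). So some $\psi_I$ gives the zero functional.

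The mechanism outputs an endpoint of a cell, as follows.

- With probability $1-\eta$, it rounds $r$ to the nearest endpoint, breaking ties downward.
- With probability $\eta$, it finds the cell $I$ containing $\bar x$. It outputs the upper endpoint with probability $(1+\psi_I)/2$, and the lower endpoint otherwise.

This mechanism is $\alpha$-accurate. For each midpoint $t$, the conditional mean $\mathbb E[\operatorname{sgn}(q-t)\mid x]$ is the corresponding $\Psi$. Hence $\mathbb E[D_u\operatorname{sgn}(q-t)]=0$. Also $\mathbb ED_u=0$. The functions $\operatorname{sgn}(q-t)$ and the constants span all functions $\phi$ of the output. By symmetry in the rows of $B$,
$$\mathbb E[(x_i-p)u(p)\phi(q)]=\tfrac1n\,\mathbb E[D_u\phi(q)]=0\qquad\text{for all }i>k.$$

Given $p$, any function $\Phi$ of $m$ reference signs is independent of $(x,q,y)$, and its mean is a polynomial in $p$ of degree at most $m$. So $\mathbb E[x_i\Phi\,\phi(q)]=\mathbb E[y\,\Phi\,\phi(q)]$. Since $x_i$ and $y$ are signs, the two joint laws agree in one column. Independence extends this to all columns. □

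### 3.3 Hiding from One Reference Sample

The mechanism moves $\bar x$ against the sign of $Y$, just far enough to cancel the correlation to first order. Lemma 12 removes what is left.

*Proof of Theorem 2(b).* Implied constants depend only on $\varepsilon$. The notation $o(1)$ refers to $\alpha\to0$, uniformly in everything else.

*Parameters.* If $(1+\varepsilon)k_0\ge n$, there is nothing to prove. Otherwise $\alpha^2n>\varepsilon$, so $1/n=O(\alpha^2)$ and $k_0=\Theta(\alpha^{-2})$.

Let $k=\lceil(1+\varepsilon/2)k_0\rceil$. For small $\alpha$ we have $k\le(1+3\varepsilon/4)k_0$, and hence $b\ge\varepsilon n/8$. With $K=\frac{n^2k}{b(n-1)}$,
$$\frac1K\le\frac1k-\frac1n\le\frac{2\alpha^2}{\pi(1+\varepsilon/2)},\qquad K=\Theta(\alpha^{-2}).$$
Define $\eta\in(0,1)$ by $(1-\eta)^4=(1+\varepsilon/2)^{-1}$, and set
$$\beta=\frac{\sqrt{\pi/(2K)}}{1-\eta}\le(1-\eta)\alpha,\qquad r=\bar x-\beta\,\sigma(\bar x)\operatorname{sgn}(Y).$$
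Use $\lceil2/(\eta\alpha)\rceil$ cells, so that $\ell\le\eta\alpha$ and $\ell=\Theta(\alpha)$. It remains to verify (6) for $m=1$.

Fix a cell $I$ with midpoint $t$, and write $\sigma_t=\sigma(t)$. Then $\sigma_t^2\ge\ell/2=\Omega(\alpha)$. By scaling, we may take $u(p)=c_0+c_1(p-t)/\alpha$ with $|c_0|+|c_1|=1$. By (4),
$$D_u=Yu(\hat p)+R,\qquad R=2\hat p\,u(\hat p)-\frac{c_1n(1-\hat p^2)}{\alpha(n+3)}.$$
Whenever $|\bar x-t|\le\alpha$, we have
$$\sigma(\bar x)^2=\sigma_t^2+O(\alpha)=O(\sigma_t^2),\qquad u(\hat p)=u(\bar x)+O(\alpha)=O(1),\qquad R=-\frac{c_1\sigma_t^2}{\alpha}+O(1).\tag{7}$$

*The right side of (6) is $\Omega(\sigma_t)$.* Shifting a centered Gaussian cannot decrease its mean absolute value. So Lemma 15 gives
$$\mathbb E[|D_u|\mid N]\ge|u(\hat p)|\big(\sigma(\bar x)\sqrt{2K/\pi}-O(1)\big).$$
On one side of $t$, the two terms of $u$ do not have opposite signs. Consider $\ell/8\le|\bar x-t|\le\ell/4$ on that side. There $|u(\hat p)|=\Omega(1)$, and $\sigma(\bar x)^2\ge\sigma_t^2/2$ by concavity of $\sigma^2$ on the cell. This range has probability $\Omega(\alpha)$. Since $\sigma_t\sqrt K\to\infty$, it contributes $\Omega(\alpha\sigma_t\sqrt K)=\Omega(\sigma_t)$.

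*The left side of (6).* If $2s/n-1=t'+O(1/n)$ with $|t'-t|\le\ell/2$, then (5) gives $h_u(s)=\frac12\sigma_t^2u(t')+O(\alpha)$. By Lemma 6 and (1), both $\mathbb E[D_u\chi_I]$ and $\mathbb E[D_u\operatorname{sgn}(\bar x-t)]$ therefore equal $c_0\sigma_t^2+O(\alpha)$.

The signs of $r-t$ and $\bar x-t$ differ exactly on the events
$$E_+=\{Y>0,\ 0<\bar x-t\le\beta\sigma(\bar x)\},\qquad E_-=\{Y\le0,\ 0\le t-\bar x<\beta\sigma(\bar x)\}.$$
So the left side of (6) equals
$$c_0\sigma_t^2+O(\alpha)-2(1-\eta)\big(\mathbb E[D_u;E_+]-\mathbb E[D_u;E_-]\big).\tag{8}$$

*Cells near $\pm1$.* By (7), the events $E_\pm$ confine $\bar x$ to a range of probability $O(\alpha\sigma_t)$. On this range $\mathbb E[|D_u|\mid N]=O(\sigma_t/\alpha)$. Hence (8) is $O(\sigma_t^2)$. So (6) holds whenever $\sigma_t$ is below some constant $\sigma_*=\sigma_*(\varepsilon)>0$.

*The other cells.* Suppose $\sigma_t\ge\sigma_*$. Up to $O(\alpha^2)$ at the ends, the ranges of $\bar x$ in $E_+$ and $E_-$ are the two intervals of length $\beta\sigma_t$ adjacent to $t$. On these ranges, Lemma 15 gives
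$$\mathbb E[Y^\pm\mid N]=\sigma_t\sqrt{K/(2\pi)}+O(1),\qquad\mathbb P[Y>0\mid N]=\tfrac12+o(1).$$
By (7), both $\mathbb E[R;E_+]$ and $\mathbb E[R;E_-]$ equal $-c_1\beta\sigma_t^3/(4\alpha)+o(1)$, so they cancel up to $o(1)$. The terms involving $Y$ form a Riemann sum of mesh $2/n=O(\alpha^2)$. Thus
$$\mathbb E[D_u;E_+]-\mathbb E[D_u;E_-]=\sigma_t\sqrt{\frac K{2\pi}}\int_{t-\beta\sigma_t}^{t+\beta\sigma_t}u(p)\,\frac{dp}2+o(1)=\frac{c_0\sigma_t^2}{2(1-\eta)}+o(1).$$
So (8) is $o(1)$, while the right side of (6) is $\Omega(1)$. This verifies (6) for small $\alpha$, and Lemma 12 finishes the proof. □

### 3.4 Hiding from Many Reference Samples

*Proof of Theorem 3(b).* Let $k=\lceil C'm/\alpha^2\rceil$ for a large absolute constant $C'$. We may assume $k<n$. We apply Lemma 12 with $\eta=1$, $r=\bar x$ and $\lceil2/\alpha\rceil$ cells.

Fix a polynomial $u$ of degree at most $m$ and a cell $I$ with ends $(a,a')$. By (2), we may assume $1\le a$ and $a'\le n$. Put $w=a'-a$ and $g=m+2$. For large $C'$, we have $w\ge\alpha n/4\ge6g$.

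By (5), $h_u$ is a polynomial of degree at most $g$. The middle third of $[a,a']$ contains $g+1$ integers with common spacing $\lambda=\lfloor w/(6g)\rfloor\ge w/(12g)$. Let $s_*$ maximize $|h_u|$ among them. Lagrange interpolation at these points gives
$$M:=\max\{|h_u(a)|,|h_u(a')|\}\le|h_u(s_*)|\sum_{i=0}^g\frac{(w/\lambda)^g}{i!\,(g-i)!}\le66^g\,|h_u(s_*)|.$$

The mean fractions of ones under $Q_a$ and $Q_{s_*}$ differ by at least $\alpha/12$. By Hoeffding's inequality for sampling without replacement [Hoe63], some event has probability at least $1-\nu$ under $Q_a$ and at most $\nu$ under $Q_{s_*}$, where $\nu=e^{-k\alpha^2/288}$. Splitting the norm over this event and its complement gives
$$\|h_u(a)Q_a-h_u(s_*)Q_{s_*}\|_1\ge(1-2\nu)\big(|h_u(a)|+|h_u(s_*)|\big).$$
The same holds with $a'$ in place of $a$.

Choose $C'$ so that $\nu\le66^{-g}/4$. Lemma 6 and the triangle inequality yield
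$$\begin{aligned}\mathbb E[|D_u|;\bar x\in I]&\ge(1-2\nu)\big(|h_u(a)|+2|h_u(s_*)|+|h_u(a')|\big)\\&\ge|h_u(a)|+|h_u(a')|-4\nu M+|h_u(s_*)|\\&\ge h_u(a)+h_u(a').\end{aligned}$$
By (1), this is (6). □

## 4 Extensions

The two remaining results rest on one estimate. If $v_u$ grows by a factor $e^{\Theta(g)}$ across a window, then a mechanism must give up $\Omega(g/\alpha^2)$ rows to cancel the correlation there.

**Lemma 13.** *There is an absolute constant $c_*\in(0,1/2]$ such that the following holds. Let $\rho$ be uniform, $\alpha\le1/128$, $1\le g\le\alpha^2n$ and $w=\lceil\alpha n\rceil$. Let $a$ be an integer with $[a,a+w]\subseteq[3n/8,5n/8]$. Suppose $v=v_u$ satisfies $v(a)>0$ and*
$$\frac g{2w}\le\frac{v(s+1)}{v(s)}-1\le\frac{240g}w\qquad\text{for }a\le s<a+w.$$
*Then for $k=\lfloor c_*g/\alpha^2\rfloor$ there is a $t$ with $\kappa_k^u(\rho,t)\ge v(a)/4$.*

*Proof.* Choose $t$ so that the right endpoint of $I_t$ corresponds to the count $a+w-1$. Then $I_t$ has ends $(a,a+w)$. By (1) and (5),
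$$\kappa_k^u(\rho,t)=2h_u(a)-2\,\mathbb E[D_u^+;\bar x\in I_t],\qquad h_u(a)\ge v(a)/4.$$
It suffices to show that the expectation is at most $v(a)/8$.

Condition on $N=s$ in the window, and let $\varphi=(1+\bar x_B)/2$. Since $\bar x_B-p=2\varphi(1-\theta)-2(1-\varphi)\theta$, the Beta posterior gives
$$\begin{aligned}D_u&=\frac{2n}{n+2}\big[(n+1-s)\varphi\,v(s)-(s+1)(1-\varphi)\,v(s+1)\big]\\&=v(s)D-\frac{2n(s+1)}{n+2}(1-\varphi)\big(v(s+1)-v(s)\big).\end{aligned}$$

Suppose $D_u>0$. If $\varphi\le3/4$, then $D\ge3ng/(32w)\ge3g/(64\alpha)$, and $Y\ge D-2$ by (4). If $\varphi>3/4$, then $Y=2n(\varphi-s/n)\ge n/4$. In both cases $Y\ge y_0:=g/(32\alpha)\ge4$. Also $D_u\le v(s)D\le2v(s)Y$.

If $k=0$, then $Y=0$, so $D_u^+=0$ on the window. Otherwise write $Y=-\frac nb\sum_{i\le k}(x_i-\bar x)$, where $n/b\le2$. Given $N$, we have $\mathbb EY^2\le4k$ and $\mathbb P[Y\ge y_0]\le e^{-y_0^2/(8k)}$ [Hoe63]. By Cauchy–Schwarz,
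$$\mathbb E[D_u^+\mid N=s]\le4v(s)\sqrt k\,e^{-y_0^2/(16k)}.$$
The window has probability at most $2\alpha$, and $v(s)\le e^{240g}v(a)$ on it. Therefore
$$\mathbb E[D_u^+;\bar x\in I_t]\le8\sqrt{c_*g}\,\exp\!\Big(240g-\frac g{2^{14}c_*}\Big)\,v(a).$$
For small enough $c_*$, this is at most $v(a)/8$ for all $g\ge1$. □

### 4.1 Larger Reference Pools

Extra reference samples let the attacker weight each column by an unbiased estimate of a polynomial in $p$.

*Proof of Theorem 3(a).* Suppose first that $m=1$ or $\alpha^2n<1$. By (4) and Lemma 6, the uniform prior is $(2,n)$-strong, so Theorem 1(c) applies with $\gamma=1/2$. It gives $\kappa_k\ge1/4$ for $k=\lfloor(1/n+16\alpha^2)^{-1}\rfloor$. Theorem 1(a) then proves the claim.

Otherwise let $g=\min\{m-1,\lfloor\alpha^2n\rfloor\}$, $w=\lceil\alpha n\rceil$, $a=\lceil n/2\rceil$, and
$$v(s)=\Big(\frac{s-a+w}{3n}\Big)^g.$$
For $a\le s<a+w$, we have $g/(2w)\le v(s+1)/v(s)-1\le2g/w$. Also $v(a)\ge(\alpha/3)^g$.

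*The weight.* Expand $v$ by Newton's formula at the nodes $-1,-2,\dots,-g-1$. By (5), this shows that $v=v_u$ for $u=\sum_{l=0}^gc_l\theta^l$, where $c_l$ is $(n+3)\cdots(n+2+l)$ times the $l$-th divided difference. That divided difference equals $v^{(l)}(s)/l!$ for some $s\in[-g-1,-1]$. So its magnitude is at most $3^{-g}\binom gln^{-l}$, and
$$\sum_l|c_l|\le3^{-g}\sum_l\binom gl2^l=1.$$
Hence the weight
$$\omega^j=\sum_{l=0}^gc_l\prod_{i=2}^{l+1}\frac{1+z_i^j}2$$
lies in $[-1,1]$ and has mean $u(p^j)$ given $p$. In particular $|u|\le1$.

*The attack.* Run Figure 1 with $z=z_1$, multiplying the $j$-th term by $\omega^j$. Conditioning on the weights, Proposition 5 gives soundness. For $k=\lfloor c_*g/\alpha^2\rfloor$, Lemma 13 gives a $t$ with $\kappa:=\kappa_k^u(\rho,t)\ge(\alpha/3)^g/4$.

Let $L=\ln(2en/\delta)$. Given $x$ and $q$, the score $S_t$ of each row is a sum of independent terms in $[-2,2]$. By Hoeffding's inequality and a union bound, with probability $1-\delta/2$ no row's score is more than $\sqrt{8dL}$ below its conditional mean.

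The average of these conditional means over a set $B$ of $b$ rows is $\frac1n\sum_jD_u^j\operatorname{sgn}(q^j-t)$, with $D_u$ defined relative to $B$. Bound this as in the proof of Proposition 8, with $D_u^j/n$ in place of $\bar x_B^j-\hat p^j$. By Lemma 14, with probability $1-\delta/2$ it is at least $d\kappa/n-\sqrt{8dL}$ for every $B$.

If $d\ge100n^2L/\kappa^2$, then $d\kappa/n-2\sqrt{8dL}>\tau$. So every $B$ contains a traced row, and the number of traced rows is at least $k+1\ge\frac{c_*}2\min\{n,m/\alpha^2\}$. □

### 4.2 Narrow Priors

Here the prior itself supplies the weight.

*Proof of Theorem 4.* Let $g=\min\{\lfloor\alpha^2n\rfloor,\lfloor(\ln\Lambda)/3000\rfloor\}$, which is at least $1$ for large $C$. Let $\lambda=\lceil g/\alpha^2\rceil\le n$. Take $\rho$ to be the law of $2\theta-1$ for $\theta\sim\mathrm{Beta}(\lambda+1,\lambda+1)$.

Let $u$ be the density of $\rho$ relative to the uniform prior. The function $h$ of $\rho$ equals the function $h_u$ of the uniform prior. By Lemma 6, the margins of $\rho$ therefore equal the $u$-weighted margins of the uniform prior.

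For $v=v_u$, the Beta integral gives
$$\frac{v(s+1)}{v(s)}-1=\frac{\lambda(n-2s)}{(s+1)(n+1-s+\lambda)}.$$
Let $w=\lceil\alpha n\rceil$ and $a=\lfloor n/2\rfloor-2w$. For $a\le s<a+w$, the denominator lies in $[n^2/6,n^2]$, and $n-2s\in[2w,5w]$. So the displayed quantity lies in $[2g/w,240g/w]$, and Lemma 13 applies.

The upper bound $240g/w$ holds for all $a\le s\le n/2$, and $v$ decreases afterwards. Hence $v(a)\ge e^{-720g}\max_sv(s)$.

Now $v(s)/(n+2)$ is the probability under $\rho$ of seeing $s$ ones in $n+1$ samples. This count has variance $O(n+n^2/\lambda)=O(\alpha^2n^2)$. By Chebyshev's inequality, $\max_sv(s)=\Omega(1/\alpha)$.

Thus $\kappa_k=\Omega(e^{-720g}/\alpha)=\Omega(\Lambda^{-1/4}/\alpha)$ for $k=\lfloor c_*g/\alpha^2\rfloor\le n/2$. The dimension required by Theorem 1(a) is then $O(\sqrt\Lambda\,\alpha^2n^2\ln(2/\delta))$, which is at most $d$ for large $C$. So at least $k+1\ge c_*g/\alpha^2$ rows are traced with probability at least $1-\delta$. □

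## References

[BS98] D. Boneh and J. Shaw. Collusion-secure fingerprinting for digital data. *IEEE Transactions on Information Theory*, 44(5), 1998.

[BUV14] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015. Numbering follows the full version of January 8, 2018.

[FP09] T. Furon and L. Pérez-Freire. Worst case attacks against binary probabilistic traitor tracing codes. arXiv:0903.3480, 2009.

[Gol10] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38(4), 2010.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.

[HSR+08] N. Homer et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics*, 4(8), 2008.

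[HSU25] M. Haghifam, A. Smith, and J. Ullman. The sample complexity of membership inference and privacy auditing. arXiv:2508.19458, 2025.

[SOJH09] S. Sankararaman, G. Obozinski, M. I. Jordan, and E. Halperin. Genomic privacy and limits of individual detection in a pool. *Nature Genetics*, 41(9), 2009.

[SU17] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. In *FOCS*, 2017.

[Tar08] G. Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 55(2), 2008.

[VHA+25] S. Voitovych, M. Haghifam, I. Attias, G. K. Dziugaite, R. Livni, and D. M. Roy. On traceability in $\ell_p$ stochastic convex optimization. arXiv:2502.17384, 2025.

[VM82] V. A. Vatutin and V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications*, 27(4), 1982.

[WY16] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62(6), 2016.

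## A Concentration Bounds

Both lemmas use the notation of Section 2.2 and hold for every prior.

**Lemma 14.** *Let $|u|\le1$, and let $W$ be a random variable with $|W|\le|D_u|/n$. Then $\mathbb Ee^{\lambda(W-\mathbb EW)}\le e^{2\lambda^2/b}$ for all $\lambda\in\mathbb R$.*

*Proof.* Let $W'$ be an independent copy of $W$. By Jensen's inequality, symmetry, and convexity of $\cosh$,
$$\mathbb Ee^{\lambda(W-\mathbb EW)}\le\mathbb E\cosh\big(\lambda(W-W')\big)\le\mathbb E\cosh(2\lambda W)\le\mathbb E\cosh(2\lambda D_u/n).$$
Since $D_u/n=\mathbb E[(\bar x_B-p)u(p)\mid x]$, Jensen's inequality bounds the last term by $\mathbb E\cosh\big(2\lambda(\bar x_B-p)\big)$. Given $p$, the variable $\bar x_B$ is an average of $b$ independent signs with mean $p$. Hoeffding's lemma finishes the proof. □

**Lemma 15.** *Let $n\ge2$, let $K=\frac{n^2k}{b(n-1)}$, and let $G$ be an independent standard Gaussian. Then $\mathbb E[Y^2\mid N]=K\sigma(\bar x)^2$, and for every $1$-Lipschitz function $\phi$,*
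$$\Big|\mathbb E[\phi(Y)\mid N]-\mathbb E\big[\phi\big(\sigma(\bar x)\sqrt K\,G\big)\mid N\big]\Big|\le\frac{2n}b.$$

*Proof.* Given $N$, the number $H$ of ones in $B$ is hypergeometric, with variance $V=\frac{bk\,\sigma(\bar x)^2}{4(n-1)}$. Also $Y=\frac{2n}b(H-\mathbb EH)$. This gives the first claim. The second is trivial if $V=0$.

For $V>0$ we use two published facts.

- A hypergeometric variable has the law of a sum of independent Bernoulli variables [VM82].
- If $X_i$ are independent and centered with total variance $V$, then the Wasserstein-1 distance between $\sum_iX_i$ and $\sqrt V\,G$ is at most $V^{-1}\sum_i\mathbb E|X_i|^3$ [Gol10].

Centered Bernoulli variables satisfy $\mathbb E|X_i|^3\le\mathbb EX_i^2$. So the distance between $H-\mathbb EH$ and $\sqrt V\,G$ is at most $1$. Rescaling by $2n/b$ proves the claim. □
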